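# Strong convergence of a backtracking proximal point algorithm with errors in Banach spaces with the fixed point property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal point algorithm with errors, in which each resolvent step is followed by a backtracking test, is constructed for solvable accretive inclusions satisfying the range condition. The errors must be known and tend to zero along a subsequence. The iterates converge strongly in every Banach space with the fixed point property for nonexpansive mappings, with no smoothness or rotundity of the norm. By a fixed point theorem from a recent preprint, this covers every reflexive space, even when the operator is accretive only for an unknown equivalent norm. Conversely, in a nonreflexive space no deterministic method based on evaluations of the operator and its resolvents converges to a solution, even weakly, for all such inclusions. In $\ell_1$, $L^1[0,1]$ and $C[0,1]$ this failure occurs with the usual norm.

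*Keywords:* Proximal point algorithm with errors; Accretive operator; Strong convergence; Fixed point property; Reflexive Banach space

## 1. Introduction and preliminaries

Let $(X,\|\cdot\|)$ be a real Banach space, let $C\subset X$ be nonempty, closed and convex, and let $M$ be a set-valued operator on $X$ with domain $D(M)\subset C$. We study the problem of finding $x$ such that
$$0\in M(x). \tag{1.1}$$
Its solution set $S$ is always assumed nonempty. The operator will be accretive and satisfy the range condition on $C$ (Definition 1.1). This includes maximal monotone operators in Hilbert space, $m$-accretive operators in Banach space, and fixed point problems for nonexpansive self-maps of $C$. We write $J_\mu=(I+\mu M)^{-1}$.

In 1976, Rockafellar [16] proved that in Hilbert space the iteration
$$x^{k+1}=J_{\lambda_k}(x^k+e^k) \tag{1.2}$$
converges weakly when $\inf\lambda_k>0$ and the errors are summable. Güler [4] showed that the convergence need not be strong. Solodov and Svaiter added a projection onto a half-space to admit relative errors [19], and a second half-space to force strong convergence [20]. In 2012, Zhang [22, Theorem 2.3] showed that, with one half-space projection, weak convergence requires only that the known errors $e^k$ tend to zero.

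Outside Hilbert space, the convergence theorems depend on the geometry of the norm. In 1980, Reich [15] proved that $J_\mu x$ converges strongly as $\mu\to\infty$ in uniformly smooth spaces. In 2000, Kamimura and Takahashi [6] obtained strong convergence of
$$x^{k+1}=\alpha_kx^0+(1-\alpha_k)J_{\lambda_k}x^k, \tag{1.3}$$
for suitable parameters, in reflexive spaces with the fixed point property and a uniformly Gâteaux differentiable norm. Xu [21] treated reflexive spaces with a weakly continuous duality mapping. Matsushita and Takahashi [10] gave a projection method for nonexpansive mappings in smooth uniformly convex spaces. We know of no published method that converges strongly in every uniformly convex space.

Existence theory needs much less. The fixed point property holds in reflexive spaces with normal structure [7], in uniformly nonsquare spaces [3], in a renorming of $\ell_1$ [8] and, by the recent preprint [13], in all reflexive spaces. In this paper we close this gap between existence and approximation.

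* One algorithm converges strongly to a solution of (1.1) in every space with the fixed point property, provided the errors are known and $\liminf\|e^k\|=0$ (Corollary 2.2). In an arbitrary Banach space, Theorem 2.1 identifies the operators for which it converges from every initial point.
* With exact evaluations, the same algorithm finds a fixed point of every continuous quasi-nonexpansive self-map of a closed convex set if and only if $X$ is reflexive and the closed convex subsets of its unit sphere are compact (Theorem 2.5).
* In a nonreflexive space, no deterministic evaluation method handles all operators that are accretive for some equivalent norm (Theorem 3.2). Together with [13], this characterizes reflexivity (Corollary 3.3).

Our starting point is Step 3 in the proof of [22, Theorem 2.1]. It argues that an iterate close in norm to a solution keeps all later iterates nearby. A weak cluster point does not supply such an iterate, so in [22] Opial's argument is needed instead. We produce such an iterate by searching invariant convex sets on decreasing scales, abandoning a search when it leaves its ball.

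The backtracking resembles finite injury arguments in computability theory; see Neumann [12] for the computational content of fixed point theorems. The condition in Theorem 2.1(a) is Bruck's conditional fixed point property [1]. Section 3 uses a resisting oracle in the sense of [11] and a diagonal operator of the kind used by Fonf, Lin and Wojtaszczyk [2].

**Definition 1.1.** Let $|\cdot|$ be a norm on $X$ with $\|x\|\le|x|\le\kappa\|x\|$ for some $\kappa\ge1$.

(1) $M$ is *accretive* for $|\cdot|$ if $|y-y'|\le|y-y'+\mu(v-v')|$ for all $\mu>0$, $v\in M(y)$ and $v'\in M(y')$.

(2) $M$ is *admissible* if it is accretive for some such norm and satisfies the range condition $D(M)\subset C\subset R(I+\mu M)$ for all $\mu>0$, where $R$ denotes the range.

(3) $(X,|\cdot|)$ has the *fixed point property* if every $|\cdot|$-nonexpansive self-map of a nonempty bounded closed convex set has a fixed point.

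If $M$ is admissible, then $J_\mu$ is single-valued and $|\cdot|$-nonexpansive on its domain, maps $C$ into $C$, and has fixed point set $S$. If $T:C\to C$ is nonexpansive for an equivalent norm, then $I-T$ is admissible, by the contraction principle.

**Theorem 1.2** ([13]). *Every real reflexive Banach space has the fixed point property.*

This theorem is used only in Corollary 2.2(ii) and, through it, in Corollary 3.3.

**Lemma 1.3** ([14,18]). *Every nonreflexive Banach space contains a basic sequence $\{b_j\}$ with $\inf_j\|b_j\|>0$ and bounded partial sums.*

## 2. Algorithm and convergence

Fix $\lambda>0$ and put $J=J_\lambda$. Fix positive summable sequences $\{\varepsilon_n\}_{n\ge0}$ and $\{r_m\}_{m\ge1}$, and put $r_0=+\infty$. Let $\{(\alpha_j,\beta_j)\}_{j\ge0}$ list the pairs in $\{0\}^2$, then those in $\{0,1\}^2$, then those in $\{0,1,2\}^2$, and so on. Thus $\alpha_j,\beta_j\le j$, and every pair occurs infinitely often.

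The algorithm keeps finite lists $L_0,\dots,L_m$ of points of $C$. We call $m$ the *depth*, and the first entry of a list its *center*.

**Algorithm 2.1.**

*Step 0.* Choose $x^0\in C$. Set $L_0=(x^0)$ and $k=m=n=0$.

*Step 1.* Write $L_m=(u_0,\dots,u_{2j})$. Compute
$$x^k=\tfrac12(u_{\alpha_j}+u_{\beta_j}),\qquad y^k=J(x^k+e^k). \tag{2.1}$$
That is, find $y^k$ and $v^k\in M(y^k)$, and let $e^k=y^k+\lambda v^k-x^k$. If $\|e^k\|>\varepsilon_n$, increase $k$ by one and repeat Step 1.

*Step 2.* Accept the step: append $x^k,y^k$ to $L_m$ and increase $n$ by one.

*Step 3.* If $\|y^k-u_0\|\le r_m$, open the new list $L_{m+1}=(y^k)$ and increase $m$ by one. Otherwise discard $L_m$ and decrease $m$ by one. Increase $k$ by one and go to Step 1.

As long as $\|e^k\|\le\varepsilon_k$ and $\|y^k-x^k\|\le r_k$ at every step, this is the classical iteration (1.2). The algorithm uses neither $|\cdot|$ nor $\kappa$.

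Call a sequence an *averaging sequence* from $x^0$ if it starts at $x^0$ and each later term is either a convex combination of earlier terms or the image of an earlier term under some $J_\mu$ with $\mu\ge\lambda$. The exact proximal, Mann, Ishikawa and ergodic iterations built from these resolvents are subsequences of averaging sequences, and so is (1.3) when $\lambda_k\ge\lambda$.

**Theorem 2.1.** *Let $X$ be any Banach space, and let $M$ be admissible with $S\ne\emptyset$. The following are equivalent.*

(a) *Every nonempty bounded closed convex set $K\subset C$ with $J(K)\subset K$ meets $S$.*

(b) *For every $x^0\in C$, every run of Algorithm 2.1 with $\liminf_k\|e^k\|=0$ generates a sequence $\{x^k\}$ that converges strongly to a point of $S$.*

(c) *For every $x^0\in C$, some averaging sequence from $x^0$ has a weak cluster point in $S$.*

**Proof.** For (b)⇒(c), take $e^k=0$ and the sequence $x^0,y^0,x^1,y^1,\dots$.

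For (c)⇒(a), let $K$ be as in (a), $x\in K$ and $\mu\ge\lambda$. The contraction
$$z\mapsto J\big(\tfrac\lambda\mu x+(1-\tfrac\lambda\mu)z\big)$$
maps $K$ into $K$, and its fixed point is $J_\mu x$. Hence averaging sequences from a point of $K$ stay in $K$. Since $K$ is weakly closed, it meets $S$.

We prove (a)⇒(b) in three steps. We use only that $J:C\to C$ is continuous with fixed point set $S$, that $y^k\in C$, and that
$$|Jx-p|\le|x-p|\quad(x\in C,\ p\in S),\qquad |y^k-Jx^k|\le\kappa\|e^k\|. \tag{2.2}$$
A rejected step changes neither the lists nor $n$. Since $\liminf\|e^k\|=0$, infinitely many steps are accepted. Put $\delta_n=\kappa\sum_{i\ge n}\varepsilon_i$, so that $\delta_n\to0$.

*Step 1. A list opened near a solution stays near it.* Let $p\in S$. By convexity of the norm and (2.2), a step accepted with tolerance $\varepsilon_i$ increases the maximum of $|u-p|$ over the current list by at most $\kappa\varepsilon_i$. Each index $i$ belongs to one accepted step. Therefore, if a list is opened with center $c$ when the counter equals $n$, every point $u$ ever placed in it satisfies
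$$|u-p|\le|c-p|+\delta_n. \tag{2.3}$$

*Step 2. The depth tends to infinity.* Let $m_k$ be the depth when $x^k$ is formed, and suppose that $m=\liminf m_k<\infty$. From some iteration on, the depth is at least $m$, so the list in position $m$ is never again discarded. It is extended infinitely often, and grows into a sequence $u_0,u_1,\dots$. Let $K$ be the closure of the set of these points.

By (2.3), $K$ is bounded. Every pair of indices is used, so the list contains the midpoint of any two of its entries. Hence $K$ is convex. Each pair $(i,i)$ is used in infinitely many accepted steps, whose errors tend to zero, so $Ju_i\in K$ by (2.2). Continuity gives $J(K)\subset K$. By (a), there is a point $p\in K\cap S$.

Choose $i$ with $|u_i-p|<r_{m+1}/4$. Then choose an accepted step that extends this list, uses the pair $(i,i)$, and has a tolerance $\varepsilon_n$ with $\delta_n<r_{m+1}/4$. As the list is not discarded, this step opens a list $L_{m+1}$. Its center $c$ satisfies $|c-p|\le|u_i-p|+\kappa\varepsilon_n$. By (2.3), every point $u$ ever placed in the new list satisfies
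$$\|u-p\|\le|u_i-p|+\kappa\varepsilon_n+\delta_{n+1}<r_{m+1}/2 .$$
Thus $\|u-c\|<r_{m+1}$, and the new list is never discarded. The depth never returns to $m$, a contradiction.

*Step 3. The sequence converges strongly to a solution.* Whenever an iterate is formed, each existing list $L_l$ lies in the closed $\|\cdot\|$-ball of radius $r_l$ about its center. Indeed, midpoints stay in this ball, and the other entries have passed the test. Moreover, the center of $L_{l+1}$ belongs to $L_l$.

Fix $m\ge1$. By Step 2, $m_k>m$ for all large $k$, so the list $L_m$ eventually stops changing. Let $c_m$ be its final center. The preceding observations give
$$\|x^k-c_m\|\le\sum_{l\ge m}r_l\qquad\text{for all large }k .$$
Hence $\{x^k\}$ is a Cauchy sequence. Its limit $\bar x\in C$ is also the limit of $\{c_m\}$.

The final list $L_m$ has been extended at least once. Its first extension used the pair $(0,0)$ and a tolerance $\varepsilon_n$ with $n\ge m$, because the depth never exceeds the counter. It produced a point $y$ with $\|y-c_m\|\le r_m$ and $\|y-Jc_m\|\le\delta_m$. Therefore $\|Jc_m-c_m\|\to0$, and $J\bar x=\bar x$ by continuity. □

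**Corollary 2.2.** *Let $M$ be admissible and accretive for $|\cdot|$, with $S\neq\emptyset$, and let $\liminf_k\|e^k\|=0$. Suppose that*

(i) *$(X,|\cdot|)$ has the fixed point property, or*

(ii) *$X$ is reflexive.*

*Then the sequence $\{x^k\}$ generated by Algorithm 2.1 converges strongly to a solution of (1.1).*

**Proof.** Since $J$ is $|\cdot|$-nonexpansive, (i) implies condition (a) of Theorem 2.1. Reflexivity is preserved by equivalent norms, so (ii) implies (i) by Theorem 1.2. □

**Remark 2.3.** Independently of [13], part (i) covers the spaces of [3,7,8]. These include all uniformly convex spaces and some nonreflexive ones. The duality mapping assumptions of [6,10,21] are not needed.

Compared with [22, Theorem 2.3], the convergence is strong and $X$ need not be a Hilbert space. On the other hand, $\lambda$ is fixed, inaccurate steps are repeated, and the memory grows. The search through midpoints is exhaustive, and we claim no rate for $\|x^k-\bar x\|$.

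Next, we show that a fast decay of the residual can be obtained together with strong convergence. The estimate for Halpern's iteration used here is due to Sabach and Shtern [17].

**Theorem 2.4.** *In the setting of Theorem 2.1, suppose that* (a) *holds and $e^k=0$ for all $k$, and let $\bar x=\lim x^k$. For $k=1,2,4,8,\dots$ define*
$$h^0=x^k,\qquad h^i=\frac2{i+2}x^k+\frac i{i+2}Jh^{i-1}\quad(i\ge1),\qquad \hat x^k=Jh^k .$$
*Then $\hat x^1,\hat x^2,\hat x^4,\dots,\hat x^k$ require at most $4k$ evaluations of $J$ in all, $\hat x^k\to\bar x$ strongly, and*
$$\operatorname{dist}(0,M(\hat x^k))\le\frac{8\kappa\|x^k-\bar x\|}{\lambda(k+3)}=o(1/k).$$

**Proof.** The number of evaluations is at most $k+\sum_{2^l\le k}(2^l+1)\le4k$. Put $D=2|x^k-\bar x|$. All $h^i$ and $Jh^i$ lie in the $|\cdot|$-ball of radius $D/2$ about $\bar x$, so $\hat x^k\to\bar x$. We have $|h^1-h^0|\le D/3$ and, for $i\ge1$,
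$$|h^{i+1}-h^i|\le\frac{2D}{(i+2)(i+3)}+\frac{i+1}{i+3}|h^i-h^{i-1}| .$$
By induction, $|h^{i+1}-h^i|\le2D/(i+3)$. Also $|h^{k+1}-Jh^k|\le2D/(k+3)$. Hence $|h^k-Jh^k|\le4D/(k+3)$. Since $(h^k-Jh^k)/\lambda\in M(\hat x^k)$, the estimate follows. □

A mapping $T:C\to C$ is *quasi-nonexpansive* if it has a fixed point and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and all fixed points $p$. Algorithm 2.1 applies to it with $y^k=Tx^k$ and $e^k=0$. Averaging sequences are then formed with $T$ in place of the resolvents.

**Theorem 2.5.** *For a Banach space $X$ the following are equivalent.*

(a) *$X$ is reflexive, and every closed convex subset of its unit sphere is compact.*

(b) *For every closed convex $C\subset X$, every continuous quasi-nonexpansive $T:C\to C$ and every $x^0\in C$, Algorithm 2.1 converges strongly to a fixed point of $T$.*

(c) *For all such $C$, $T$ and $x^0$, some averaging sequence from $x^0$ has a fixed point of $T$ as a weak cluster point.*

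**Proof.** Assume (a). Let $K\subset C$ be nonempty, closed, convex and $T$-invariant, and let $Tp=p$. The set of points of $K$ nearest to $p$ is nonempty, convex and compact by (a). It is $T$-invariant by quasi-nonexpansiveness, so Schauder's theorem gives a fixed point in $K$. Steps 1–3 in the proof of Theorem 2.1 now apply with $J=T$ and give (b). Clearly (b) implies (c).

Suppose that (a) fails. We first find $f\in X^*$, a nonempty bounded closed convex set $K\subset\{f=1\}$, and a continuous $T_0:K\to K$ with no fixed point and with $\|T_0x\|\le\|x\|$.

If the unit sphere contains a noncompact closed convex set $K$, we obtain $f$ by separating $K$ from the open unit ball. Every noncompact convex subset of a normed space has a Lipschitz self-map with no fixed point [9], which gives $T_0$.

If $X$ is not reflexive, James's theorem [5] gives $f$ of norm one that does not attain its norm. On $K=\{x:f(x)=1,\ \|x\|\le2\}$ the norm has infimum $1$, which is not attained. Choose $w_n\in K$ with $\|w_n\|<1+1/(n+1)$ for $n\ge1$. Let $w:(1,2]\to K$ be the piecewise affine path with $w(1+1/n)=w_n$. Then $\|w(s)\|<s$, so $T_0x=w(\|x\|)$ has the required properties.

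In either case, put $C=\{sx:0\le s\le1,\ x\in K\}$ and $T(sx)=sT_0x$. Since $s=f(sx)$ and $K$ is bounded, $C$ is closed and convex, and $T$ is well defined and continuous. Its only fixed point is $0$, and $\|Tz\|\le\|z\|$. Averaging sequences from a point of $K$ stay in the weakly closed set $K$, which does not contain $0$. Thus (c) fails. □

## 3. Nonconvergence in nonreflexive spaces

We now allow methods that leave the convex hull of the computed points. Let $M=I-T$, where $T:C\to C$ is nonexpansive for an equivalent norm.

A *method on $C$* is any deterministic rule of the following form. At stage $k\ge1$, it uses the previous answers to choose $z^k\in C$ and $\mu_k\ge0$. It receives the unique pair $(y^k,M(y^k))$ with
$$y^k+\mu_kM(y^k)=z^k, \tag{3.1}$$
and then outputs a point $x^k\in X$. The choice $\mu_k=0$ is an evaluation of $M$.

The rule may depend on $C$ and $\|\cdot\|$ in any way, so it may use projections, duality mappings and unlimited memory. Several evaluations per iteration are covered by repeating outputs. The method *solves* $T$ if $\{x^k\}$ converges weakly to a fixed point of $T$. Algorithm 2.1 with $e^k=0$ and a fixed $x^0$ is a method.

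Below, $\sigma=(\sigma_j)_{j\ge1}$ ranges over all sequences of zeros and ones.

**Lemma 3.1.** *Let $\mathbb R\times Z$ be identified isomorphically with a closed subspace of $X$. Let $K\subset Z$ be nonempty, closed and convex, and let $\varphi\in Z^*$. Suppose that for each $\sigma$ there are an equivalent norm $|\cdot|_\sigma$ on $Z$ and mappings $U^\sigma_s:K\to K$, $0\le s\le1$, such that*

(i) *$|U^\sigma_su-U^\sigma_{s'}u'|_\sigma\le|u-u'|_\sigma+6|s-s'|$;*

(ii) *for $s\ge2^{-n}$, the mapping $U_s^\sigma$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_n$;*

(iii) *$U_0^\sigma$ has a fixed point, and if $\sigma_j=i$ for all large $j$, then $\varphi=i$ at all its fixed points.*

*Then every method on $C=[0,1]\times K$ fails to solve some $T:C\to C$ that has a fixed point and is nonexpansive for one of the norms $18|t|+|u|_\sigma$.*

**Proof.** For a $\frac12$-Lipschitz function $\tau:[0,1]\to[0,1]$, put
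$$T_{\sigma,\tau}(t,u)=\big(\tau(t),\,U^\sigma_{|t-\tau(t)|}u\big).$$
The function $|t-\tau(t)|$ is $\frac32$-Lipschitz. By (i), $T_{\sigma,\tau}$ is therefore nonexpansive for $18|t|+|u|_\sigma$. Its fixed points are the pairs $(t^*,u)$, where $t^*$ is the fixed point of $\tau$ and $U_0^\sigma u=u$. Fix a method.

*Step 1. We choose $\tau$ so that each answer reveals only finitely many terms of $\sigma$.* Fix $\sigma$, and set $\tau_0=0$ and $A_0=\emptyset$. We construct functions $\tau_k$ and finite sets $A_k\subset[0,1]$ such that $\tau_k$ has no fixed point in $A_k$.

Given the first $k-1$ answers, let $q_k$ be the first coordinate of $z^k$. Put $d_k(t)=\operatorname{dist}(t,A_{k-1})$, with $d_1\equiv1$, and
$$\tau_k=\tau_{k-1}+\gamma_kd_k .$$
Here $\gamma_k$ is the largest element of $\{2^{-k-1},2^{-k-2}\}$ for which $\tau_k(q_k)\ne q_k$. Both values qualify if $q_k\in A_{k-1}$. Otherwise $d_k(q_k)>0$, and at least one qualifies. Each $\tau_k$ is $\frac12$-Lipschitz with values in $[0,\frac12]$.

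Answer the $k$th query using $T_{\sigma,\tau_k}$. The first coordinate $t_k$ of $y^k$ satisfies
$$t_k+\mu_k(t_k-\tau_k(t_k))=q_k .$$
If $\tau_k(t_k)=t_k$, then $t_k=q_k$, contrary to the choice of $\gamma_k$. So we may set $A_k=A_{k-1}\cup\{t_k\}$.

The functions $\tau_k$ converge uniformly to a $\frac12$-Lipschitz function $\tau$ that agrees with $\tau_k$ on $A_k$. Hence $T_\sigma:=T_{\sigma,\tau}$ agrees with $T_{\sigma,\tau_k}$ at $y^k$. By uniqueness in (3.1), the constructed answers are exactly those for $T_\sigma$.

Choose $n(\sigma,k)$ so that $|t_l-\tau(t_l)|\ge2^{-n(\sigma,k)}$ for all $l\le k$. Suppose that $\sigma'$ agrees with $\sigma$ up to index $n(\sigma,k)$. By (ii) and induction on the stage, the first $k$ queries, functions $\tau_l$, answers and outputs are the same for $\sigma'$ as for $\sigma$.

*Step 2. We force oscillation.* Extend $(t,u)\mapsto\varphi(u)$ to an element of $X^*$, still denoted by $\varphi$. Suppose that the method solves every $T_\sigma$. Start with $\sigma^0=(0,0,\dots)$ and $k_{-1}=n_{-1}=0$.

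Suppose that $\sigma^l$ is eventually equal to $i$. By (iii), there is $k_l>k_{l-1}$ such that the run on $T_{\sigma^l}$ has $|\varphi(x^{k_l})-i|<1/3$. Choose $n_l>n_{l-1}$ with $n_l\ge n(\sigma^l,k_l)$. Let $\sigma^{l+1}$ agree with $\sigma^l$ up to index $n_l$ and equal $1-i$ afterwards.

The coordinatewise limit $\sigma$ agrees with each $\sigma^l$ up to index $n_l$. By Step 1, the run on $T_\sigma$ has $\varphi(x^{k_l})<1/3$ for even $l$ and $\varphi(x^{k_l})>2/3$ for odd $l$. It does not converge weakly, a contradiction. □

**Theorem 3.2.** *Let $X$ be nonreflexive.*

(i) *There is a closed convex set $C\subset X$ on which every method fails to solve some $T$ that has a fixed point and is nonexpansive for an equivalent norm. This norm may depend on $T$.*

(ii) *If $X$ contains an isomorphic copy of a product of two nonreflexive Banach spaces, then $C$ and one equivalent norm can be chosen before the method.*

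(iii) *If $X$ contains an isometric copy of $\ell_1$, then the norm can be $\|\cdot\|$ itself, and $C$ can be bounded.*

**Proof.** An equivalent norm on a closed subspace extends to an equivalent norm on $X$. It therefore suffices to verify the hypotheses of Lemma 3.1.

Split the positive integers into maximal intervals on which $\sigma$ is constant, called *runs*, and number them $0,1,\dots$. Let $\nu_j$ be the number of the run containing $j$; it depends only on $\sigma_1,\dots,\sigma_j$. Put
$$a_j=2^{-\nu_j},\qquad \omega_j(s)=2^{-j}\max\{2^{-j}-s,0\}.$$
Then
$$\omega_j(0)=4^{-j},\qquad \sum_{j\ge1}|\omega_j(s)-\omega_j(s')|\le|s-s'|. \tag{3.2}$$
Also $\omega_j(s)=0$ when $s\ge2^{-n}$ and $j\ge n$. This gives hypothesis (ii) of the lemma in each construction below.

By Lemma 1.3 and scaling, there is a basic sequence $\{b_j\}_{j\ge-1}$ with $\inf\|b_j\|>0$ and $\|\sum_{j=i}^lb_j\|\le1$ for all $i\le l$. Identify $Y=\overline{\operatorname{span}}\{b_j:j\ge1\}$ with its space of coefficient sequences. For any scalar sequence $y$, put
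$$N(y)=\sup_{1\le i\le l}\Big\|\sum_{j=i}^ly_jb_j\Big\|.$$
On $Y$ this is an equivalent norm. Writing $\mathbf 1=(1,1,\dots)$, we have
$$N(y)\le\sum_j|y_j|,\qquad N(\mathbf 1)\le1,\qquad N(a)\le2 .$$
The last bound follows by summing over the runs. By Abel summation and $\inf\|b_j\|>0$,
$$\text{a sequence of bounded variation lies in $Y$ if and only if it tends to }0. \tag{3.3}$$

Let $(Gy)_j=(1-4^{-j})y_j$. Then $G=\sum_{n\ge0}3\cdot4^{-n-1}Q_n$, where $Q_n$ replaces the first $n$ coordinates by zero. The weights sum to one, so $G(Y)\subset Y$ and $N(Gy)\le N(y)$ for every sequence $y$. Products of sequences below are coordinatewise.

*Proof of* (i). Take $Z=\mathbb R\times Y$, $K=[0,1]\times Y$ and $\varphi(\theta,y)=\theta$. Embed $\mathbb R\times Z$ in $X$ by using $b_{-1},b_0$ for the two scalar coordinates. Put $g_j(\theta)=a_j(\theta-\sigma_j)$ and
$$|(\theta,y)|_\sigma=3|\theta|+N(y-\theta a),\qquad U_s^\sigma(\theta,y)=\big((1-s)\theta,\ Gy+\omega(s)g(\theta)\big).$$
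This norm lies between $|\theta|+N(y)$ and $5|\theta|+N(y)$.

If two points differ by $(\eta,h)$, their images under $U_s^\sigma$ differ by $((1-s)\eta,\ Gh+\eta\,\omega(s)a)$. Moreover,
$$Gh+\eta\,\omega(s)a-(1-s)\eta a=G(h-\eta a)+\eta(\omega(s)-\omega(0))a+s\eta a .$$
By (3.2), the distance between the images is at most
$$3(1-s)|\eta|+N(h-\eta a)+s|\eta|+2s|\eta|=|(\eta,h)|_\sigma .$$
Changing $s$ to $s'$ moves the image of a given point by at most $5|s-s'|+|s-s'|$. This proves hypothesis (i).

The fixed points of $U_0^\sigma$ are the pairs $(\theta,g(\theta))$ with $g(\theta)\in Y$. The sequence $g(\theta)$ is constant on run number $\nu$, with modulus at most $2^{-\nu}$, so it has bounded variation. If there are infinitely many runs, it tends to zero for every $\theta$. If $\sigma$ is eventually $i$, it tends to zero exactly when $\theta=i$. Now (3.3) gives hypothesis (iii).

*Proof of* (ii). Construct $(Y,N)$ and $(Y',N')$ as above in the two factors. This leaves four basis vectors for scalar coordinates. Let $\Theta\subset\mathbb R^3$ be the convex hull of the compact set
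$$\{(0,r,r^2):-1\le r\le0\}\cup\{(1,r,r^2):0\le r\le1\}.$$
By strict convexity of $r^2$, a point $(\theta,r,r^2)\in\Theta$ has $\theta=0$ if $r<0$, and $\theta=1$ if $r>0$.

Take $Z=\mathbb R^3\times Y\times Y'$ and $K=\Theta\times Y\times Y'$. For $u=(\theta,\xi,\xi',y,y')$, put $\varphi(u)=\theta$ and
$$|u|=|\theta|+|\xi|+|\xi'|+N(y-\xi\mathbf 1)+N'(y'-\xi'\mathbf 1).$$
This equivalent norm does not depend on $\sigma$. Let $\rho_j=(2\sigma_j-1)a_j$ and
$$U_s^\sigma u=\big(\theta,\ \xi,\ \xi',\ Gy+\xi\omega(0)-\omega(s)\rho,\ Gy'+\xi'\omega(0)-\omega(s)\rho^2\big).$$
The linear part of this mapping fixes the scalar coordinates and applies $G$ to $y-\xi\mathbf 1$ and to $y'-\xi'\mathbf 1$. It is therefore nonexpansive. The constant part is $2$-Lipschitz in $s$ by (3.2), so hypothesis (i) holds.

A point of $K$ is fixed by $U_0^\sigma$ exactly when $y=\xi\mathbf 1-\rho$ and $y'=\xi'\mathbf 1-\rho^2$. The sequences $\rho$ and $\rho^2$ have bounded variation. Let $r=\lim\rho_j$. By (3.3), these equations are solvable in $Y\times Y'$ exactly when $(\xi,\xi')=(r,r^2)$. Since $\Theta$ contains a point $(\theta,r,r^2)$, a fixed point exists. If $\sigma$ is eventually $0$, then $r<0$, and if it is eventually $1$, then $r>0$. Hypothesis (iii) follows from the property of $\Theta$ noted above.

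*Proof of* (iii). Let $Z$ be the $\ell_1$ space with coordinates $\theta$ and $y_{i,\nu,l}$, where $i\in\{0,1\}$, $\nu\ge0$ and $l\ge1$. Put $\varphi(\theta,y)=\theta$. Define $K$ by
$$0\le\theta\le1,\qquad y\ge0,\qquad \sum_ly_{i,\nu,l}=2^{-\nu}|\theta-i|\quad\text{for all }i,\nu .$$
Since $|\theta-i|$ is affine on $[0,1]$, the set $K$ is bounded, closed and convex. Regard $(y_{i,\nu,l})_l$ as a distribution of mass in the block $(i,\nu)$.

Let $R_j$ move all the mass at positions $l\le j$ of the block $(\sigma_j,\nu_j)$ to position $j+1$ of that block, and change nothing else. This is a linear operator of norm one that maps $K$ into $K$, and $\|R_ju-u\|_1\le2$ on $K$. Hence
$$U_s^\sigma=I+\sum_j\omega_j(s)(R_j-I)$$
maps $K$ into $K$ and satisfies hypothesis (i) for the $\ell_1$ norm.

Consider the total mass at positions $l\le j$ of the block $(\sigma_j,\nu_j)$. No $R_{j'}$ increases it, and $R_j$ removes it. Since $\omega_j(0)>0$, a point of $K$ is fixed by $U_0^\sigma$ exactly when this mass is zero for every $j$.

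If $\sigma$ is eventually $i$, the block of the infinite run must therefore have mass zero, which forces $\theta=i$. To obtain a fixed point, take this value of $\theta$, or any value if all runs are finite. Then place the mass of each block belonging to a finite run beyond the end of that run, and fill the remaining blocks arbitrarily. Thus hypothesis (iii) holds.

Finally, $\mathbb R\times Z$ with the norm $18|t|+\|u\|_1$ is isometric to $\ell_1$, and so embeds isometrically in $X$. □

Part (iii) applies to $\ell_1$, $\ell_\infty$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$. We do not know whether every nonreflexive space carries a single equivalent norm as in part (ii).

**Corollary 3.3.** *For a real Banach space $X$ the following are equivalent.*

(a) *$X$ is reflexive.*

(b) *For every closed convex $C\subset X$, every admissible $M$ with $S\ne\emptyset$ and every $x^0\in C$, Algorithm 2.1 converges strongly to a solution of (1.1) whenever $\liminf_k\|e^k\|=0$.*

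(c) *On every nonempty closed convex $C\subset X$, some method solves every $T:C\to C$ that has a fixed point and is nonexpansive for some equivalent norm.*

(d) *For every equivalent norm on $X\times X$ and every nonempty closed convex $C\subset X\times X$, some method solves every $T:C\to C$ that has a fixed point and is nonexpansive for that norm.*

**Proof.** Corollary 2.2(ii), applied to $X$ and to $X\times X$, shows that (a) implies (b) and (d). Taking $M=I-T$ and $e^k=0$ shows that (b) implies (c). By Theorem 3.2(i), (c) implies (a). By Theorem 3.2(ii), applied to $X\times X$, (d) implies (a). □
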